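\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Frank--Wolfe rates for star-convex functions\\ from one telescoping sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D\'iaz Mill\'an, Ferreira and Ugon showed that the Frank--Wolfe algorithm, applied to a smooth star-convex function, reduces both the objective error and the best duality gap at the rate $\mathcal{O}(1/k)$. We give a simpler, self-contained proof of their theorem for the Lipschitz-based and diminishing stepsizes, with no loss in the constants. The usual argument analyzes the descent recursion twice, once for each quantity. We telescope it once and keep the slack between the gap and the objective error, after which the gap bound takes one line. The same sum gives both rates for the Armijo stepsize, for which we also correct a constant.
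\end{abstract}

\section{Introduction}

The method of Frank and Wolfe~\cite{FW}, developed further by Levitin and Polyak~\cite{LP}, replaces projections by linear minimizations. For smooth convex objectives, its error after $k$ iterations is $\mathcal{O}(1/k)$, and so is the smallest duality gap encountered (see, for example, \cite{Bach,Survey,FG,Jaggi}).

This note concerns the problem
\[
\min_{x\in\C} f(x),
\]
with $\C\subset\mathbb{R}^n$ compact and convex, and $f$ smooth and \emph{star-convex} in the sense of Nesterov and Polyak~\cite{NP}. D\'iaz Mill\'an, Ferreira and Ugon \cite[Theorem~5.5]{DFU} proved that both rates hold in this setting. Their proof relies on a backtracking proposition stated without proof, and on a lemma about real sequences quoted from \cite[Lemma~13.13]{Beck}. Rates for the function values have since been obtained for the larger class of quasar-convex functions \cite{KS,MR,NKS}.

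The work lies in the lemma about sequences. The simplest proof known to us is that of Bach \cite[Lemma~1]{Bach}, which follows Jaggi~\cite{Jaggi} and has two stages. The first unrolls the descent recursion to bound the objective error. The second returns to the recursion, sums it again over a window of indices, bounds the sum of the squared stepsizes from above and the sum of the stepsizes from below, and estimates the resulting quotient. The proofs in \cite{Survey,FG} have the same two stages.

We remove the second analysis of the recursion. The first stage discards the difference between the gap and the objective error. If this difference is kept, the inequality that bounds the objective error bounds the difference as well, and adding the two bounds controls the gap. The telescoped inequality itself is known: Freund and Grigas use a form of it in the proof of \cite[Theorem~2.1]{FG}, and then treat the gap by a separate summation in \cite[Theorem~2.2]{FG}. The same weights appear in Bach's analysis of mirror descent \cite[Proposition~1]{Bach}. Our contribution is the observation that this inequality already gives the gap bound, with the window and the constant required in~\cite{DFU}. It also replaces the second lemma about sequences that \cite{DFU} quotes for the Armijo rule. Every result we use is proved below.

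Section~\ref{sec:prelim} contains the telescoping argument. Sections~\ref{sec:star} and~\ref{sec:problem} recall star-convexity and the duality gap. Section~\ref{sec:FW} describes the algorithm and proves the complexity bounds. The main result is Theorem~\ref{th:main}, which does not depend on the Armijo analysis preceding it. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We need the classical descent inequality and one lemma about sequences. Throughout,
\[
\beta_k:=\frac{2}{k+2},\qquad k=0,1,\dots.
\]

\begin{proposition}\label{pr:descent}
Let $f:\mathbb{R}^n\to\mathbb{R}$ be differentiable, with $\nabla f$ $L$-Lipschitz on a convex set $\C$. If $x,\,x+v\in\C$, then $f(x+v)-f(x)-\nabla f(x)^{\top}v\le \frac L2\|v\|^2$.
\end{proposition}
\begin{proof}
The left side equals $\int_0^1(\nabla f(x+tv)-\nabla f(x))^{\top}v\,dt$, and the integrand is at most $Lt\|v\|^2$.
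\end{proof}

\begin{lemma}\label{le:key}
Let $A>0$, and suppose that for all $k\ge0$
\begin{equation}\label{eq:rec}
0\le a_k\le b_k,\qquad a_{k+1}\le a_k-\beta_kb_k+\frac A2\beta_k^2 .
\end{equation}
Then, for all $k\ge1$,
\[
\text{\rm(i)}\quad a_k\le\frac{2A}{k+1},\qquad\qquad
\text{\rm(ii)}\quad \sum_{k/2<\ell\le k}b_\ell\le4A .
\]
\end{lemma}
\begin{proof}
Put $T_\ell:=\ell(\ell+1)/2$. Multiply the recursion at index $\ell$ by $T_{\ell+1}$. Since $T_{\ell+1}\beta_\ell=\ell+1=T_{\ell+1}-T_\ell$ and $(\ell+1)\beta_\ell\le2$, we get
\[
T_{\ell+1}a_{\ell+1}-T_\ell a_\ell+(\ell+1)(b_\ell-a_\ell)\le A .
\]
As $T_0=0$, this telescopes to
\begin{equation}\label{eq:tele}
T_{k+1}a_{k+1}+\sum_{\ell=0}^{k}(\ell+1)(b_\ell-a_\ell)\le A(k+1),\qquad k\ge0 .
\end{equation}
Every term on the left is nonnegative. Keeping only the first gives $a_{k+1}\le 2A/(k+2)$, which is (i). At most $(k+1)/2$ integers satisfy $k/2<\ell\le k$. With sums taken over these integers, \eqref{eq:tele} and (i) give
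\[
\frac{k+1}{2}\sum b_\ell\;\le\;\sum(\ell+1)(b_\ell-a_\ell)+\sum(\ell+1)a_\ell\;\le\;A(k+1)+2A\,\frac{k+1}{2},
\]
which is (ii).
\end{proof}

\section{Star-convex functions}\label{sec:star}

Star-convexity~\cite{NP} requires the convexity inequality only on segments that end at a minimizer.

\begin{definition}
A function $f:\mathbb{R}^n\to\mathbb{R}$ is \emph{star-convex} on a convex set $\C$ if it attains its minimum $f^*$ over $\C$ and every minimizer $x^*\in\C$ satisfies
\begin{equation}\label{eq:star}
f\bigl(x+\lambda(x^*-x)\bigr)-f(x)\le\lambda\bigl(f^*-f(x)\bigr),\qquad x\in\C,\ \lambda\in[0,1].
\end{equation}
\end{definition}

A non-convex example from \cite{NP} is $f(s,t)=s^2t^2+s^2+t^2$ on $\mathbb{R}^2$. We use only the following standard consequence of the definition.

\begin{proposition}\label{pr:star}
If $f$ is differentiable and star-convex on $\C$, with minimizer $x^*$, then $\nabla f(x)^{\top}(x^*-x)\le f^*-f(x)$ for all $x\in\C$.
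\end{proposition}
\begin{proof}
Divide \eqref{eq:star} by $\lambda$ and let $\lambda\downarrow0$.
\end{proof}

\section{The optimization problem}\label{sec:problem}

From now on, $\C\subset\mathbb{R}^n$ is a nonempty compact convex set and $D:=\diam(\C)$. We minimize over $\C$ a differentiable function $f:\mathbb{R}^n\to\mathbb{R}$ such that, for some $L>0$,
\begin{itemize}
\item[\bf(A)] $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ whenever $x,y\in\C$.
\end{itemize}
In the notation of \cite{DFU}, for $x\in\C$ let
\[
p(x)\in\argmin_{u\in\C}\nabla f(x)^{\top}(u-x),\qquad \omega(x):=\nabla f(x)^{\top}(p(x)-x).
\]
The choice $u=x$ shows that $\omega(x)\le0$. The number $|\omega(x)|$ is the \emph{duality gap}. If $f$ is star-convex on $\C$, the choice $u=x^*$ and Proposition~\ref{pr:star} give
\begin{equation}\label{eq:gap}
0\le f(x)-f^*\le|\omega(x)|,\qquad x\in\C .
\end{equation}

\section{Frank--Wolfe algorithm}\label{sec:FW}

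We first state the method and the stepsize rules studied in \cite{DFU}.

\begin{algorithm}[Frank--Wolfe]\label{alg:FW}\leavevmode
\begin{description}
\item[Step 0.] Take $x^0\in\C$ and $k:=0$.
\item[Step 1.] Compute $d^k:=p(x^k)-x^k$ and $\omega_k:=\omega(x^k)$.
\item[Step 2.] Stop if $\omega_k=0$.
\item[Step 3.] Select $\lambda_k\in(0,1]$ and put $x^{k+1}:=x^k+\lambda_kd^k$.
\item[Step 4.] Increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}

The iterates stay in $\C$ by convexity. For star-convex $f$, the method can stop only at a global minimizer, by \eqref{eq:gap}. As in \cite{DFU}, we therefore assume that $\omega_k<0$ for all $k$. For $M>0$, define the quadratic model
\[
q_k(M,\lambda):=-\lambda|\omega_k|+\frac M2\|d^k\|^2\lambda^2 .
\]
Its minimizer over $\lambda\in(0,1]$ is $s_k(M):=\min\{1,\,|\omega_k|/(M\|d^k\|^2)\}$. By Proposition~\ref{pr:descent},
\begin{equation}\label{eq:model}
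f(x^k+\lambda d^k)-f(x^k)\le q_k(M,\lambda),\qquad \lambda\in[0,1],\ M\ge L .
\end{equation}

\paragraph{Armijo stepsize.}
Fix $\zeta,\theta\in(0,1)$ and let $\bar\lambda_0:=1$. Take as $\lambda_k$ the first $t$ in the list $\bar\lambda_k,\theta\bar\lambda_k,\theta^2\bar\lambda_k,\dots$ such that
\begin{equation}\label{eq:armijo}
f(x^k+td^k)-f(x^k)\le-\zeta t|\omega_k| ,
\end{equation}
and put $\bar\lambda_{k+1}:=\min\{1,\lambda_k/\theta\}$.

\paragraph{Lipschitz-based adaptive stepsize.}
Fix $L_0>0$. At iteration $k$, try $M=2^jL_k$ for consecutive integers $j$, starting from either $j=0$ or $j=1$, until
\begin{equation}\label{eq:test}
f\bigl(x^k+s_k(M)d^k\bigr)-f(x^k)\le q_k\bigl(M,s_k(M)\bigr).
\end{equation}
With $M_k=2^{j_k}L_k$ the accepted value, put $\lambda_k:=s_k(M_k)$ and $L_{k+1}:=M_k/2$.

\paragraph{Lipschitz-based stepsize with known constant.}
Put $\lambda_k:=s_k(L)$.

\paragraph{Diminishing stepsize.}
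Put $\lambda_k:=\beta_k$.

\begin{remark}
Two details are implicit in \cite{DFU}. First, the Armijo trial step must be capped at $1$ so that Step~3 is respected. Second, the initial value of $j$ is not specified in the adaptive rule, although \cite[Proposition~5.3]{DFU} imposes the safeguard $2^jL_k\ge2L_0$. That safeguard keeps $L_k\ge L_0$, so the least admissible $j$ is $0$ or $1$. Our formulation thus covers the rule with or without it.
\end{remark}

\subsection{Iteration-complexity for the Armijo stepsize}

Let $g_k:=\min_{0\le\ell\le k}|\omega_\ell|$ be the best gap so far, and set
\begin{equation}\label{eq:gamma}
\rho:=\max_{x\in\C}\|\nabla f(x)\|,\qquad
\gamma:=\min\Bigl\{\frac1{\rho D},\frac{2\theta(1-\zeta)}{LD^2}\Bigr\},\qquad
\Gamma:=\zeta\gamma .
\end{equation}

\begin{lemma}\label{le:armijo}
For every $k\ge0$, the Armijo search terminates and $\lambda_k\ge\gamma g_k$.
\end{lemma}
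\begin{proof}
If $t\in(0,1]$ violates \eqref{eq:armijo}, then \eqref{eq:model} gives $(1-\zeta)|\omega_k|<LD^2t/2$, so $\theta t>\gamma|\omega_k|$. Hence the search terminates, and the claim holds if some trial was rejected. Otherwise $\lambda_k=\bar\lambda_k$. In that case either $\lambda_k=1\ge\gamma|\omega_k|$, because $|\omega_k|\le\rho D$, or $k\ge1$ and $\lambda_k=\lambda_{k-1}/\theta\ge\gamma g_{k-1}\ge\gamma g_k$ by induction.
\end{proof}

\begin{theorem}\label{th:armijo}
Let $f$ satisfy {\bf(A)} and be star-convex on $\C$. With the Armijo stepsize, Algorithm~\ref{alg:FW} satisfies
\[
f(x^k)-f^*\le\frac1{\Gamma(k+1)},\qquad \min_{0\le\ell\le k}|\omega_\ell|\le\frac4{\Gamma k},\qquad k\ge1 .
\]
\end{theorem}
\begin{proof}
The errors $a_k:=f(x^k)-f^*$ decrease, so \eqref{eq:gap} gives $0\le a_k\le g_k$. By \eqref{eq:armijo}, Lemma~\ref{le:armijo} and $(2\Gamma g_k-\beta_k)^2\ge0$,
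\[
a_{k+1}-a_k\le-\Gamma g_k^2\le-\beta_kg_k+\frac{\beta_k^2}{4\Gamma}.
\]
Apply Lemma~\ref{le:key} with $b_k=g_k$ and $A=1/(2\Gamma)$, noting that the sum in (ii) is at least $kg_k/2$.
\end{proof}

\begin{remark}
The bound $f(x^k)-f^*\le1/(\Gamma k)$ is \cite[Theorem~5.2]{DFU}, except that there the reduction factor $\theta$ (called $\beta$) stands in the denominator of the second term of $\gamma$. With that constant the bound is false. Take $f(x)=x^2/2$, $\C=[-1,1]$, $L=1$, $x^0=1$, $\zeta=1/2$ and $\theta=10^{-3}$. The constant of \cite{DFU} is then $\Gamma=1/4$, which would give $f(x^{10})\le0.4$. But the unit step leads to a maximizer of $f$ on $\C$ and is always rejected, so $\lambda_k\le\theta$ and the cap on the trial step plays no role. Hence $x^{10}\ge1-20\theta=0.98$ and $f(x^{10})>0.48$.
\end{remark}

\subsection{Iteration-complexity for the Lipschitz-based and diminishing stepsizes}

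We now prove \cite[Theorem~5.5]{DFU}, whose bounds are the rightmost ones below. It remains only to verify \eqref{eq:rec}. We do so by the usual comparison with the step $\beta_k$ \cite{Beck,Jaggi} and the usual bound on backtracking estimates \cite{PNAJ}.

\begin{theorem}\label{th:main}
Let $f$ satisfy {\bf(A)} and be star-convex on $\C$, and run Algorithm~\ref{alg:FW} with a Lipschitz-based or the diminishing stepsize. Put $A:=2\max\{L,L_0\}D^2$ for the adaptive rule. For the other two rules, put $A:=LD^2$ and let $L_0\ge0$ be arbitrary. Then:
\begin{itemize}
\item[\rm(i)] $\displaystyle f(x^k)-f^*\le\frac{2A}{k+1}\le\frac{4(L+L_0)D^2}{k}$ for all $k\ge1$;
\item[\rm(ii)] $\displaystyle \min_{\lfloor k/2\rfloor+2\le\ell\le k}|\omega_\ell|\le\frac{8A}{k-2}\le\frac{16(L+L_0)D^2}{k-2}$ for all $k\ge3$.
\end{itemize}
\end{theorem}
\begin{proof}
By \eqref{eq:model}, the test \eqref{eq:test} accepts every $M\ge L$, so the adaptive search terminates. The new estimate $L_{k+1}=2^{j_k-1}L_k$ is at most $L_k$ if $j_k\le1$. Otherwise it is a rejected trial value, hence less than $L$. By induction, $M_k=2L_{k+1}\le2\max\{L,L_0\}$. For the other two rules put $M_k:=L$. In all cases $M_k\|d^k\|^2\le A$, and
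\[
f(x^{k+1})-f(x^k)\le q_k(M_k,\lambda_k)\le q_k(M_k,\beta_k)\le-\beta_k|\omega_k|+\frac A2\beta_k^2 .
\]
Here the first inequality is \eqref{eq:test} or \eqref{eq:model}, and the second holds because $\lambda_k$ either minimizes $q_k(M_k,\cdot)$ on $(0,1]$ or equals $\beta_k$.

Together with \eqref{eq:gap}, this is \eqref{eq:rec} for $a_k=f(x^k)-f^*$ and $b_k=|\omega_k|$. Lemma~\ref{le:key}(i) gives (i). The minimum in (ii) is taken over $\lceil k/2\rceil-1\ge(k-2)/2$ gaps, whose sum is at most $4A$ by Lemma~\ref{le:key}(ii). This gives (ii).
\end{proof}

\section{Conclusions}\label{sec:concl}

Both Frank--Wolfe rates for star-convex functions follow from the single inequality \eqref{eq:tele}. Its first term controls the objective error, and the remaining terms control the amount by which the duality gap exceeds that error. No second summation of the recursion and no estimates of $\sum\beta_\ell$ or $\sum\beta_\ell^2$ are needed. The stepsize rule enters only through the recursion \eqref{eq:rec}. Star-convexity enters only through \eqref{eq:gap}, so both theorems hold for every function satisfying {\bf(A)} and \eqref{eq:gap}.

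\end{document}
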